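# Network-Cloud Service Composition with Parallel Tasks: The Approximation Threshold under Metric Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Composition of network and cloud services admits an approximation scheme when the tasks of a request run in sequence. In this paper we study arbitrary acyclic workflows with $n$ candidate services in total. We assume that services do not contend for resources, that network latencies form a metric, and that all transfers have the same volume. We give a randomized polynomial-time algorithm whose end-to-end latency is within a factor $2^{O(\sqrt{\log n})}$ of optimal. This is best possible, up to the constant in the exponent, unless NP has randomized quasi-polynomial-time algorithms. The largest speedup obtainable by replicating tasks is also $2^{\Theta(\sqrt{\log n})}$. A second algorithm handles feasible requests with a deadline and a fixed number of budgets on service prices. For fixed $\epsilon>0$, it meets every budget within $1+\epsilon$ and the deadline within $2^{O(\sqrt{\log n\log\log n})}$. Finally, with unrestricted transfer volumes, approximating the latency within $n^{1/3-\epsilon}$ is NP-hard.

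**Index Terms**—Cloud computing, service composition, quality-of-service (QoS), workflow, approximation algorithm, hardness of approximation

## 1 Introduction

An end-to-end cloud service is assembled from computing services and the network services that connect them. Its response time depends on both. Huang, Duan, Guo, Yan, and Yu [1] modeled their joint selection as a multi-constrained path problem and gave an approximation scheme for sequential requests. They left parallel tasks as future work.

To see what parallelism changes, consider a lab that cleans a data set and passes it to two analyses, one fast in Europe and the other fast in Asia. Each analysis would like the cleaning to run nearby, but the broker buys only one cleaning service. In a large workflow a task may lie on exponentially many paths, each with its own preference, and the slowest path determines the response time. The aggregation rules of [1, Lemma 1] evaluate a parallel block once its services are chosen, but they do not make this choice.

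Published guarantees largely restrict the workflow or ignore the network (see Section 6). To our knowledge, none gives a subpolynomial ratio for arbitrary workflows and candidate sets in a metric network. The contributions of this paper are as follows. All concern acyclic workflows without resource contention, and the first three assume metric latencies and equal transfer volumes.

- We give a $2^{O(\sqrt{\log n})}$-approximation for end-to-end latency, for any number of sites (Theorem 1).
- For feasible requests, we meet a fixed number of service budgets within $1+\epsilon$ and the deadline within $2^{O(\sqrt{\log n\log\log n})}$ (Theorem 2).
- We prove hardness $2^{\Omega(\sqrt{\log n})}$, unless NP has randomized quasi-polynomial-time algorithms, even for sites on a line (Theorem 3). Unconditionally, the worst-case benefit of replication is $2^{\Theta(\sqrt{\log n})}$ (Theorems 1 and 4).
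- When volumes differ by a factor $\Gamma$, our guarantees lose a factor $\Gamma$, and a linear loss is necessary unless P = NP (Theorem 5).

Section 2 presents the model. Sections 3 and 4 describe and analyze the two algorithms. Section 5 proves the lower bounds, Section 6 reviews related work, and Section 7 concludes.

## 2 Modeling Service Composition with Parallel Tasks

### 2.1 System Model

A *workflow* is a directed acyclic graph $G(V,E)$ of tasks with an entrance portal $s$ and an exit portal $t$. Every task lies on an $s$–$t$ path and waits for all of its predecessors. We write $u\preceq v$ if $v$ is reachable from $u$, including the case $u=v$.

Task $v$ has a nonempty set $C_v$ of *candidate services*. These sets are disjoint, their union is $X$, and $n=|X|$. A candidate $x$ has a site, a processing latency $p(x)\ge0$, and prices $c_1(x),\dots,c_K(x)\ge0$. A price may represent a fee, energy, or the negative logarithm of reliability. The portals have single candidates $x_s,x_t$ with zero processing latency.

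Sending a result from the site of $x$ to the site of $y$ takes time $\lambda(x,y)$, given by a metric on the sites. As in [1], there is no contention, and candidates of insufficient capacity are removed in advance. Inputs are rational and $\log$ has base 2.

### 2.2 Problem Formulation

**Definition 1.** A *composition* selects one $x_v\in C_v$ for every task. Its *latency* is the maximum, over $s$–$t$ paths, of the total processing and network latency on the path. Its $k$th *price* is $\sum_v c_k(x_v)$.

**Problem 1.** *Parallel Service Composition (PSC).* Find a composition of minimum latency, denoted OPT.

**Problem 2.** *Budgeted PSC.* Given $D,W_1,\dots,W_K$, find a composition with latency at most $D$ and $k$th price at most $W_k$ for every $k$.

Without the triangle inequality, no finite ratio is possible unless P = NP. Given a 3SAT formula, let one task per variable choose its value and one later task per clause choose a literal. Put latency 1 between a literal and the value that falsifies it, and 0 elsewhere. Then OPT is zero exactly when the formula is satisfiable.

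We move processing latency onto links, in a symmetric version of the preprocessing in [1]. Set $d(x,x)=0$ and
$$d(x,y)=\lambda(x,y)+\tfrac12\big(p(x)+p(y)\big)\qquad(x\ne y).$$
Then $d$ is symmetric and satisfies the triangle inequality. The latency of a composition is the largest $d$-length of an $s$–$t$ path.

Define functions on $X$ by $T_s(y)=d(x_s,y)$ and
$$T_v(y)=\min_{x\in C_v}\Big\{\max_{(u,v)\in E}T_u(x)+d(x,y)\Big\},\qquad R=T_t(x_t).\tag{1}$$
They extend the work functions of metrical task systems [3] from sequences to workflows. Suppose that every task runs at all of its candidates. By induction, for $y\notin C_v$, the output of $v$ first reaches the site of $y$ at time $T_v(y)-p(y)/2$. Thus $R$ is the latency under unlimited replication.

**Lemma 1.**

*(a) If $u\preceq v$, then $T_u\le T_v$ pointwise. In particular, $d(x_s,y)\le T_v(y)$ and $T_v(x_t)\le R$.*

*(b) For every $v$ and $y$, some $x\in C_v$ satisfies $T_v(x)+d(x,y)\le T_v(y)$.*

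*(c) $R\le\mathrm{OPT}$.*

*Proof.* Each $T_v$ is 1-Lipschitz. Let $x$ attain the minimum in (1). For every predecessor $u$ we have $T_v(y)\ge T_u(x)+d(x,y)\ge T_u(y)$, which gives (a). Since $T_v(x)\le\max_uT_u(x)$, the same $x$ gives (b). For $v=s$, take $x=x_s$.

Every composition satisfies $T_v(x_v)\le\max_u\{T_u(x_u)+d(x_u,x_v)\}$. So $T_v(x_v)$ is at most the length of the longest path to $v$, which gives (c). □

## 3 An Approximation Algorithm for End-to-End Latency

### 3.1 Algorithm

Placing each task at a minimizer of $T_v$ is unstable, because a small change in $T_v$ can move the minimizer a long way. Algorithm 1 instead approaches a near-minimizer through $L$ scales. At each scale it rounds values and adds noise shared by all tasks. Random perturbation is borrowed from [4], [5], and the accumulating distance penalties resemble the variational principle of [6].

If $R=0$, Lemma 1 gives every task a candidate at distance zero from $x_s$, which is optimal. Assume $R>0$, fix an order on $X$, and put
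$$L=\lceil\sqrt{\log n}\,\rceil,\quad \pi=2^{-(L+3)},\quad \Delta=2^{L+3}(L^2+L+2),\quad r_j=R\Delta^{-j}.$$

**Algorithm 1.**

1. Compute all $T_v$ in topological order.
2. For $1\le j\le L$ and $y\in X$, draw independent integers $\xi_j(y)\ge0$ with $\Pr[\xi_j(y)\ge i]=(1-\pi)^i$.
3. For each task $v$, set $F_1=T_v$ and perform the following steps for $j=1,\dots,L$.
   - Compute $\mathrm{key}_j(y)=\big\lfloor r_j^{-1}\min_{z\in X}\{F_j(z)+d(z,y)/L\}\big\rfloor-\xi_j(y)$.
   - Let $q_j$ be the minimum key, $y_j$ its first minimizer, and $b_j$ the number of minimizers.
   - Set $F_{j+1}=F_j+d(\cdot,y_j)/L$.
4. For each task $v$, let $x_v$ minimize its function $F_{L+1}$ over $C_v$.
5. Return $(x_v)$ if all $\xi_j(y)<\Delta$ and every task has $\sum_jb_j\le2L$. Otherwise go to step 2.

Call $(q_1,y_1,\dots,q_j,y_j)$ the *level-$j$ label* of a task and $(b_1,\dots,b_L)$ its *profile*. We show that tasks with a common label are close together and that labels change rarely along every path.

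### 3.2 Analysis

**Lemma 2.** *Step 5 accepts with probability at least $3/4$.*

*Proof.* Fix integers $a(y)$. We claim that $a(y)-\xi_j(y)$ has more than $c\ge1$ minimizers with probability at most $\pi^c$. This is a discrete form of a bound in [5].

View $\xi_j(y)-a(y)$ as the death time of $y$. At each integer time from $-a(y)$ onward, $y$ dies with probability $\pi$ if still alive. Within a time step, toss the coins one by one. The minimizers are the points that die in the last step. Stop when exactly $c$ points remain alive. For there to be more than $c$ minimizers, all of these must die in the current step, which has probability at most $\pi^c$.

For a fixed task, $F_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Hence
$$\Pr[b_j>c_j\text{ for all }j]\le\pi^{\sum_jc_j}$$
for all nonnegative integers $c_j$. If $\sum_jb_j>2L$, this event occurs for one of at most $4^L$ vectors with $\sum_jc_j=L+1$. Since $n\le2^{L^2}$, the rejection probability is at most
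$$n4^L\pi^{L+1}+nLe^{-\pi\Delta}\le\tfrac1{32}+e^{-2}<\tfrac14.\qquad\square$$

From now on consider an accepted run. For a given task write $m_j=\min_XF_j$. The inner minimum in $\mathrm{key}_j(y)$ is always at least $m_j$. It equals $m_j$ when $y$ minimizes $F_j$, and it equals $m_{j+1}$ when $y=y_j$. Therefore
$$q_j=\lfloor m_{j+1}/r_j\rfloor-\xi_j(y_j),\qquad \lfloor m_j/r_j\rfloor-\Delta<q_j\le\lfloor m_j/r_j\rfloor.\tag{2}$$

**Lemma 3.** *Every task satisfies $d(x_v,x_s)\le3R$ and $d(x_v,y_j)\le2Lr_{j-1}$ for $1\le j\le L$.*

*Proof.* By (2), $m_{j+1}\le m_j+r_{j-1}$, so $m_{L+1}-m_j\le2r_{j-1}$. The function $F_{L+1}-T_v$ is 1-Lipschitz. Lemma 1(b) then shows that $F_{L+1}$ attains its global minimum in $C_v$. Consequently
$$d(x_v,y_j)/L\le F_{L+1}(x_v)-F_j(x_v)\le m_{L+1}-m_j\le 2r_{j-1}.$$
Also $d(x_s,x_v)\le T_v(x_v)\le m_{L+1}\le m_1+2R\le3R$. □

**Lemma 4.** *Along any path, the level-$j$ label changes at most $16^L\Delta^j$ times.*

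*Proof.* Let $u\preceq v$ have the same level-$(j-1)$ label. By Lemma 1(a), each level-$j$ key of $v$ is at least the corresponding key of $u$. So $q_j(u)\le q_j(v)$, and in case of equality every minimizer for $v$ is a minimizer for $u$. Labels are therefore lexicographically nondecreasing along a path, and it suffices to count distinct labels.

Consider only those tasks of the path that have one fixed profile, and fix their level-$(j-1)$ label. For $j\ge2$, this label determines $\lfloor m_j/r_{j-1}\rfloor$ by (2). For $j=1$, we have $0\le m_1\le R$. In either case $\lfloor m_j/r_j\rfloor$ lies among $\Delta+1$ consecutive integers, so $q_j$ takes at most $2\Delta$ values.

Fix $q_j$ as well, and let $u$ be the first task with these data. Every later such task has its $y_j$ among the $b_j$ minimizers of $u$. By induction on $j$, the profile contributes at most $(2\Delta)^jb_1\cdots b_j$ labels.

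Since $\sum_ib_i\le2L$, we have $\prod_ib_i\le2^L$, and there are at most $4^L$ profiles. Multiplying these bounds proves the lemma. □

**Theorem 1.** *In the model of Section 2, Algorithm 1 runs in expected polynomial time and returns a composition of latency at most $2^{O(\sqrt{\log n})}R\le2^{O(\sqrt{\log n})}\mathrm{OPT}$.*

*Proof.* The running time follows from Lemma 2. Give an edge *type* $j$ if $j$ is the largest level at which its ends have the same label. By Lemma 3, its length is at most $4L\Delta^{1-j}R$. This also holds for $j=0$, where the length is at most $6R$.

By Lemma 4, a path has at most $16^L\Delta^{j+1}$ edges of type $j<L$. It has at most $n\le\Delta^L$ edges of type $L$. Its length is therefore at most
$$\big(4L^216^L\Delta^2+4L\Delta\big)R=O(L^664^L)R.\qquad\square$$

## 4 An Approximation Algorithm for Deadlines and Budgets

### 4.1 Algorithm

Work functions ignore prices, so we now use a linear program. We round it so that no candidate is chosen with probability more than $1+\epsilon$ times its fractional value.

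Fix $K$ and $\epsilon\le1/10$, and assume that $n$ exceeds a suitable constant. Delete all candidates farther than $D$ from $x_s$, and scale so that $D=1/2$. (If $D=0$, all remaining distances vanish and we simply set $D=1/2$.) The diameter is now at most 1. In this section,
$$L=\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,\qquad\Delta=\lceil n^{1/L}\rceil,\qquad r_j=\Delta^{-j}.$$

**Cells.** We use the sparse cover theorem of Awerbuch and Peleg [7]. There is an integer $\kappa=O(\log n)$ such that, for any metric on at most $n$ points and any $r>0$, one can compute in polynomial time a family of clusters with three properties:

- Every closed ball of radius $r$ lies in some cluster.
- Every cluster has diameter at most $\kappa r$.
- Every point lies in at most $\kappa$ clusters.

Points at distance zero are identified when applying the theorem. Let $\mathcal U_j$ be such a family for $r_j$, in a fixed order.

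A *level-$j$ cell* is a sequence $Q=(z_1,U_1,\dots,z_j,U_j)$ of digits $z_i\in\{0,\dots,\kappa\Delta-1\}$ and clusters $U_i\in\mathcal U_i$ with a common point. The cells of levels $0,\dots,L$ form a tree under extension, with the empty sequence as root. Their number $Z$ is at most $(L+1)n(\kappa^2\Delta)^L$, which is polynomial in $n$.

An *atom* of task $v$ is a level-$L$ cell together with a candidate in $C_v\cap U_1\cap\dots\cap U_L$. Atoms of tasks $u\preceq v$ are *compatible* if their sequences are equal, or first differ at a digit that is smaller for $u$. Atoms of incomparable tasks are always compatible.

**Linear program.** We use a Sherali–Adams relaxation [8]. For every set of at most three tasks, it has a probability distribution on pairwise compatible atoms of those tasks. The distributions agree on common subsets. Writing $\mu_v(x)$ for the probability that the atom of $v$ has candidate $x$, we require
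$$\sum_{v,x}\mu_v(x)c_k(x)\le W_k\qquad(1\le k\le K).$$

Write $v\in Q$ for the event that the sequence of $v$ begins with $Q$, and put $o_Q(u,v)=\Pr[u\in Q,\ v\in Q]$. Compatible sequences are lexicographically ordered. Hence, for $u\preceq w\preceq v$,
$$u,v\in Q\ \Rightarrow\ w\in Q,\qquad o_Q(u,v)\le\min\{o_Q(u,w),\,o_Q(w,v)\}.\tag{3}$$

**Supplies.** Let $\gamma=\epsilon/(4L+4)$. Let $\Theta=\{1,1-\gamma,(1-\gamma)^2,\dots,\zeta\}$, where $\zeta$ is the first power that is at most $\gamma/Z$. Put
$$\ell=\lceil\log n\rceil,\qquad J=\lceil(2\kappa\Delta/\gamma)\ln(\kappa\Delta/\zeta)\rceil,\qquad h=\ell J.$$
Both $|\Theta|$ and $h/\Delta$ are polylogarithmic in $n$.

For a cell $Q$, a set $A$ of tasks, and $v\in A$, we define the *supply* $f_Q^A(v)$ recursively. It measures how much fractional mass of $Q$ remains usable up to $v$.

- If $Q$ has level $L$, it is the largest $\theta\in\Theta$ such that $\theta\le\Pr[u\in Q]$ for all $u\in A$ with $u\preceq v$.
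- Otherwise, for each $\theta\in\Theta$, set $A_0=A$ and, for $0\le g<h$,
$$S_g(w)=\sum_{Q'\text{ child of }Q}f_{Q'}^{A_g}(w),\qquad A_{g+1}=\{w\in A_g:S_g(w)<\theta\}.\tag{4}$$
The supply is the largest $\theta$ for which $v\notin A_h$.

If no $\theta$ qualifies, the supply is zero. By induction from the leaves, supplies are nonincreasing along $\preceq$ and every $A_g$ is upward closed in $A$. Computing $f^V_{\rm root}$ evaluates at most $Z(h|\Theta|)^L$ supply functions, which is polynomial in $n$.

**Algorithm 2.** Each task descends through a tree of *calls* $(Q,A,\theta)$.

1. Task $v$ enters the call $(\mathrm{root},V,f^V_{\rm root}(v))$.
2. In a call $(Q,A,\theta)$ of level less than $L$, form the sets (4). The *generation* of $v$ is the $g<h$ with $v\in A_g\setminus A_{g+1}$.
3. Each generation of each call has its own independent random sequence of pairs $(Q',y)$. Here $Q'$ is a uniform child of $Q$ and $y$ is uniform in $(0,1]$. Task $v$ *accepts* a pair if $y\le f_{Q'}^{A_g}(v)$.
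4. Task $v$ takes the first pair it accepts and enters the call $(Q',A_g,f_{Q'}^{A_g}(v))$. Steps 2–4 repeat until it reaches level $L$.
5. At a level-$L$ cell $Q$, draw $x_v$ from the distribution of the candidate of $v$ conditioned on $v\in Q$.

Steps 3 and 4 are the correlated sampling of Kleinberg and Tardos [9]. In each call, a task examines at most $Z/\zeta$ pairs in expectation.

### 4.2 Analysis

**Lemma 5.** *If the request is feasible, so is the linear program.*

*Proof.* Take a feasible composition, and let $\tau_v\le1/2$ be the length of the longest path to $v$. Put $i_j(v)=\lfloor\tau_v/r_j\rfloor$, so that $i_0(v)=0$. Let $\mathcal N_j(v)$ be the set of clusters of $\mathcal U_j$ that contain the closed ball of radius $\tau_v-i_j(v)r_j$ about $x_v$. Then $1\le|\mathcal N_j(v)|\le\kappa$. Give $v$ the atom with candidate $x_v$, with $U_j$ the first member of $\mathcal N_j(v)$, and with
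$$z_j=\kappa\big(i_j(v)-\Delta i_{j-1}(v)\big)+\kappa-|\mathcal N_j(v)|.$$

Suppose that $u\preceq v$ agree before level $j$. Then $i_{j-1}(u)=i_{j-1}(v)$. If $i_j(u)<i_j(v)$, the digit of $u$ is smaller. Otherwise $i_j(u)=i_j(v)$, and the ball of $u$ lies in the ball of $v$, because $d(x_u,x_v)\le\tau_v-\tau_u$. So $\mathcal N_j(v)\subseteq\mathcal N_j(u)$. Either the digit of $u$ is smaller, or the two sets are equal and both the digits and the clusters agree. All atoms are thus compatible. □

The next lemma is the main step. A supply depends on all ancestors of a task at once, yet it is bounded below by probabilities that involve only two tasks.

**Lemma 6.** *Let $Q$ have level $j$, and let its subtree contain $Z_Q$ cells. Put $\rho_j=(1-\gamma)^{2(L-j)+1}$. For every $A$ and $v\in A$,*
$$f_Q^A(v)\ge\rho_j\,o-Z_Q\zeta,\qquad\text{where } o=\min_{u\in A,\ u\preceq v}o_Q(u,v).$$

*Proof.* For $j=L$, this follows from $\Pr[u\in Q]\ge o$ and the spacing of $\Theta$. Let $j<L$, and assume the lemma for the children of $Q$.

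We may assume that $a=\rho_jo-Z_Q\zeta$ is positive, so $o>\zeta$. Let $\theta$ be the smallest member of $\Theta$ that is at least $a$. Then
$$\theta\le\frac a{1-\gamma}+\zeta\le(1-\gamma)\rho_{j+1}o-(Z_Q-1)\zeta.$$
Form the sets (4) for this $\theta$. It suffices to show that $v\notin A_h$, so suppose $v\in A_h$. For $w\in A_{g+1}$, the inequality $S_g(w)<\theta$ and the induction hypothesis give
$$\sum_{Q'}\ \min_{u\in A_g,\ u\preceq w}o_{Q'}(u,w)<(1-\gamma)o.\tag{5}$$

For $w\in A$ with $w\preceq v$, define
$$\Phi(w)=\mathbb E\big[(1+z_{j+1}(w))\,\mathbf 1\{w\in Q,\ v\in Q\}\big].$$
Then $o\le\Phi(w)\le\kappa\Delta\,o_Q(w,v)$. We prove the following claim.

*Claim. If $v'\preceq v$ and $v'\in A_{g+\ell}$, then some $u\in A_g$ with $u\preceq v'$ has $\Phi(u)\le\big(1-\frac{\gamma}{2\kappa\Delta}\big)\Phi(v')$.*

Let $\Omega$ be the set of pairs $(Q',y)$ with $Q'$ a child of $Q$ and $0<y\le\Pr[v'\in Q',\ v\in Q]$. Its total length is $|\Omega|=o_Q(v',v)\ge o$. For $u\preceq v'$, put
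$$B_u=\{(Q',y)\in\Omega:\ y>o_{Q'}(u,v')\}.$$
By (3), $B_u\supseteq B_w$ whenever $u\preceq w\preceq v'$. If $w\preceq v'$ lies in $A_{g'+1}$, then (3) and (5) give
$$\Big|\bigcup_{u\in A_{g'},\ u\preceq w}B_u\Big|\ge|\Omega|-(1-\gamma)o\ge\gamma|\Omega|.\tag{6}$$

Now let $w\preceq v'$ lie in $A_{g+i}$, and draw $i$ independent uniform points of $\Omega$. We show by induction on $i$ that, with probability at least $\gamma^i$, they all lie in a single $B_u$ with $u\in A_g$ and $u\preceq w$. For $i=0$, take $u=w$. For $i>0$, inequality (6) puts the first point, with probability at least $\gamma$, in some $B_{w'}$ with $w'\in A_{g+i-1}$ and $w'\preceq w$. Apply the induction hypothesis to $w'$ and the other points. The resulting $B_u$ contains $B_{w'}$, and hence the first point.

Take $w=v'$ and $i=\ell$. A union bound over $u$ gives
$$n\max_u\big(|B_u|/|\Omega|\big)^\ell\ge\gamma^\ell.$$
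So some $u\in A_g$ with $u\preceq v'$ has $|B_u|\ge\gamma|\Omega|/2$.

Consider the joint distribution of $u,v',v$. By (3) and compatibility, the integrand of $\Phi(u)$ never exceeds that of $\Phi(v')$. It is smaller by at least 1 whenever $v\in Q$, $v'\in Q'$, and $u\notin Q'$ for some child $Q'$. Therefore
$$\Phi(v')-\Phi(u)\ge\sum_{Q'}\max\big\{0,\ \Pr[v'\in Q',v\in Q]-o_{Q'}(u,v')\big\}=|B_u|.$$
Since $|\Omega|\ge\Phi(v')/(\kappa\Delta)$, the claim follows.

Apply the claim $J$ times, starting from $v\in A_h$. We obtain $u\in A$ with $u\preceq v$ and
$$\Phi(u)\le\kappa\Delta e^{-\gamma J/(2\kappa\Delta)}\le\zeta<o,$$
which is a contradiction. □

**Lemma 7.** *Algorithm 2 satisfies $\Pr[x_v=x]\le(1+\epsilon)\mu_v(x)$. With probability at least $1-\epsilon$, its latency is at most a computable bound $\alpha=2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* By Lemma 6, every root supply is at least $1-(2L+2)\gamma=1-\epsilon/2$. Fix a task $v$ and a level-$L$ cell $Q$. At most one route through the calls leads $v$ to $Q$. Let its thresholds be $\theta_0,\dots,\theta_L$. At level $j$ we have $S_g(v)\ge\theta_j$, so the required child is taken with probability at most $\theta_{j+1}/\theta_j$. Thus $v$ reaches $Q$ with probability at most
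$$\theta_L/\theta_0\le(1+\epsilon)\Pr[v\in Q].$$
Step 5 now gives the first assertion.

For the second, consider tasks $u\preceq v$ in one generation of one call, with $S_g(u)\le2S_g(v)$. A pair accepted by $u$ is accepted by $v$ with conditional probability at least $1/2$. Except with probability $2^{-\beta}$, task $v$ therefore accepts one of the first $\beta$ pairs accepted by $u$. There are polynomially many choices of call, generation, $u$, and $v$. For a suitable $\beta=O(\log n)$, this property holds for all of them with probability at least $1-\epsilon$. Assume that it does.

Take a subpath whose tasks all enter the same call of level less than $L$, and split it in four stages.

1. Generations are nondecreasing along it, which gives at most $h$ pieces.
2. Within a generation, $S_g$ is nonincreasing and lies in $[\zeta,Z]$. This gives at most $2+\log(Z/\zeta)$ pieces on which $S_g$ varies by a factor of at most 2.
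3. Along such a piece, the set of accepted pairs shrinks. So the position of the chosen pair is nondecreasing and takes at most $\beta$ values.
4. For a fixed chosen pair, the next threshold is nonincreasing and takes at most $|\Theta|$ values.

We obtain at most $\Delta\Lambda$ subpaths, each entering a single call of the next level, where
$$\Lambda=(h/\Delta)\big(2+\log(Z/\zeta)\big)\beta|\Theta|=(\log n)^{O(1)}.$$

An $s$–$t$ path thus splits into at most $|\Theta|(\Delta\Lambda)^j$ pieces at level $j$. An edge inside a level-$j$ piece has length at most $\kappa r_j$. For $j\ge1$ this is because both ends lie in one cluster of $\mathcal U_j$, and for $j=0$ it follows from the diameter bound. The length of the path is at most
$$|\Theta|+\sum_{j=0}^{L-1}|\Theta|(\Delta\Lambda)^{j+1}\kappa r_j+n\kappa r_L\le(L+2)\kappa|\Theta|\Delta\Lambda^L=:\alpha.\qquad\square$$

**Theorem 2.** *Fix $K$ and $\epsilon>0$. For every feasible instance of Budgeted PSC, one can find in expected polynomial time a composition with latency at most $2^{O(\sqrt{\log n\log\log n})}D$ and $k$th price at most $(1+\epsilon)W_k$ for every $k$.*

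*Proof.* Enforce zero budgets by deleting candidates, and scale the other budgets to 1. Put $c=\sum_kc_k$ and $\delta=\epsilon^3/(16K)$. A feasible composition uses at most $K/\delta$ candidates with $c(x)>\delta$. Enumerate the possibilities for this set. For each, fix the corresponding tasks and delete all other candidates with $c(x)>\delta$. By Lemma 5, at least one resulting linear program is feasible. Take a solution of any feasible one.

Each unfixed task has fractional price $\sum_x\mu_v(x)c(x)\le\delta$, and these prices sum to at most $K$. Cut a topological order into at most $K/\delta+1$ consecutive blocks, each with unfixed fractional price at most $2\delta$.

For each block independently, repeat Algorithm 2 until its latency is at most $\alpha$ and the unfixed tasks of the block have total $c$-price at most $4\delta/\epsilon$. Use that run's choices on the block. By Lemma 7 and Markov's inequality, a run is accepted with probability at least $1-2\epsilon$.

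The resulting $k$th price has mean at most $(1+\epsilon)/(1-2\epsilon)\le1+4\epsilon\le2$. Its random part is a sum of independent terms in $[0,4\delta/\epsilon]$, so its variance is at most $8\delta/\epsilon$. By Chebyshev's inequality, it exceeds $1+5\epsilon$ with probability at most $1/(2K)$. All prices are therefore at most $1+5\epsilon$ with probability at least $1/2$, and we repeat until they are.

A path meets each block in a subpath of length at most $\alpha$, and edges between blocks have length at most 1. The latency is at most $(K/\delta+1)(\alpha+1)$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. □

## 5 Performance Limits

All instances in this section have zero processing latencies and prices, so we describe candidates by their sites.

### 5.1 Hardness of Approximation

**Theorem 3.** *There is a constant $c>0$ with the following property. If a randomized polynomial-time algorithm approximates PSC within $2^{c\sqrt{\log n}}$ with probability at least $1/2$, then 3SAT instances of size $S$ can be decided in randomized time $S^{O(\log S)}$. Approximation within any constant is NP-hard. Both statements hold even when the sites lie on a line.*

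*Proof.* Take a formula with $S$ variables and clauses in total and three literals per clause. For an integer $k\ge1$, put
$$M=30\cdot2^k,\qquad N_j=(2M)^j,\qquad Y_j=(8M/5)^j.$$
We build instances $I_0,\dots,I_k$ with $\mathrm{OPT}(I_j)\le Y_j$ if the formula is satisfiable and $\mathrm{OPT}(I_j)\ge N_j$ otherwise. Both portals of each instance lie at a site called its *home*.

The network of $I_0$ has two sites at distance $1/2$. Its workflow is a chain of three tasks, fixed at home, at the other site, and at home. Its latency is 1.

*Network.* For $j\ge1$, the network of $I_j$ consists of three *regions*, each a copy of the network of $I_{j-1}$. Sites in different regions are at distance $N_{j-1}$. This exceeds the diameter of a region, so we obtain a metric. The home is that of region 1.

*Links and fans.* A *hub* is a task with candidates at the three regional homes. An *$i$-link* from one hub to another is a fresh copy of $I_{j-1}$ in region $i$, with an edge from the first hub to its entrance and an edge from its exit to the second hub. Every task of the copy, including its portals, also receives candidates at the homes of the other two regions.

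A *fan* has a hub for every $a\in\mathbb Z_{\ge0}^3$ with $a_1+a_2+a_3\le M$. Its *apex* is $0$, and its *rim* consists of the hubs with sum $M$. For each non-rim hub $a$ and each $i$, an *out-fan* has an $i$-link from $a$ to $a+e_i$, while an *in-fan* has one from $a+e_i$ to $a$. The *direction* of a rim hub is the first $i$ that maximizes $a_i$.

*Workflow.* Instance $I_j$ has an out-fan for each variable and an in-fan for each clause. In a variable fan, direction 1 means true and the other directions mean false. In a clause fan, direction $i$ selects the $i$th literal.

Add a *conflict edge* from a rim hub of a variable fan to a rim hub of a clause fan whenever the value of the first falsifies the literal selected by the second. Join the entrance to all apexes of out-fans and all rim hubs of in-fans. Join all rim hubs of out-fans and all apexes of in-fans to the exit.

*Satisfiable case.* Fix a satisfying assignment. Assign each variable fan to a region that represents its value, and each clause fan to the region of a true literal. In a fan assigned to region $i$, compose the $i$-links optimally inside that region and put all other tasks at its home.

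A path between the apex and a rim hub $a$ then has length at most $a_iY_{j-1}$. Moreover, $a_i\le M/2$ unless $i$ is the direction of $a$. The directions at the two ends of a conflict edge cannot both equal the assigned regions. A path meets at most two fans and has at most three edges outside them. Its length is therefore at most
$$\tfrac32MY_{j-1}+3N_{j-1}\le\tfrac85MY_{j-1}=Y_j,$$
where we used $N_{j-1}\le2^kY_{j-1}$.

*Unsatisfiable case.* Fix any composition. Suppose that an end hub of an $i$-link lies in region $i$. Then some path between its two hubs, through the link, has length at least $N_{j-1}$. If the whole copy stays in region $i$, this follows by induction. Otherwise a path through an outside task changes region.

In each fan, start at the apex and repeatedly move from $a$ to $a+e_i$, where $i$ is the region containing $a$. This finds a rim hub joined with the apex by a directed path of length at least $MN_{j-1}$. The directions found in the variable fans define an assignment, which falsifies some clause. The literal selected in that clause's fan is false, so a conflict edge joins two of these paths. The latency is at least $2MN_{j-1}=N_j$.

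*Sites on a line.* Place the three regions of $I_j$ at offsets $0$, $2N_{j-1}$, and $4N_{j-1}$. By induction each region has width at most $N_{j-1}$, so the whole network has width at most $5N_{j-1}\le N_j$. Every distance is multiplied by a factor in $[1,5]$. The gap between the two cases remains at least $(5/4)^k/5$.

*Size.* Instance $I_k$ has $(O(SM^3))^k$ tasks and $2\cdot3^k$ sites. For constant $k$, the reduction takes polynomial time. For $k=\lceil\log S\rceil$, we have $n\le2^{O(k^2)}=S^{O(\log S)}$, and the gap is $2^{\Omega(\sqrt{\log n})}$. □

### 5.2 The Benefit of Replication

**Theorem 4.** *There are arbitrarily large PSC instances with $\mathrm{OPT}/R\ge2^{\Omega(\sqrt{\log n})}$.*

*Proof.* Repeat the construction with $N_j=M^j$, and let $I_j$ consist of one out-fan. Join the entrance to its apex and its rim to the exit. The argument for the unsatisfiable case gives $\mathrm{OPT}(I_j)\ge M^j$.

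Let $R_j$ be the replicated latency of $I_j$. Run the whole fan in each of the three regions. In region $i$, replicate the $i$-links inside the region and run everything else at its home. There, hub $a$ finishes by time $N_{j-1}+a_iR_{j-1}$. Every rim hub has a coordinate $a_i\le M/3$, and the exit takes its output from that region. Thus
$$R_j\le\tfrac M3R_{j-1}+2M^{j-1}.$$
Since $R_0=1$ and $M=30\cdot2^k$, induction gives $R_j\le(M/2)^j$ for $j\le k$. So $I_k$ has ratio at least $2^k$, with $n\le2^{O(k^2)}$. □

### 5.3 Unequal Transfer Volumes

Now give each workflow edge a volume in $[1,\Gamma]$ that multiplies its network latency. Ignoring volumes changes every latency by a factor of at most $\Gamma$. So Theorems 1 and 2 hold with their latency factors multiplied by $\Gamma$. The lower bound uses winding numbers, a tool also used for hardness in [11].

**Theorem 5.** *For every fixed $\Gamma>8$ divisible by 4, approximating PSC with volumes in $[1,\Gamma]$ within less than $\Gamma/8$ is NP-hard. With unrestricted volumes, approximation within $n^{1/3-\epsilon}$ is NP-hard for every fixed $\epsilon\in(0,1/3)$. Both statements hold on ring networks.*

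*Proof.* We reduce from positive 1-in-3 SAT, which is NP-complete [10]. Each clause has three distinct variables, exactly one of which must be true. The network is the ring $\mathbb Z_\Gamma$ with unit links.

For each clause, take a grid of tasks $(i,y)$ with $0\le i\le3\Gamma$ and $0\le y\le\Gamma$. Candidates are assigned as follows.

- The two side columns and the tasks $(\Gamma,0)$ and $(2\Gamma,0)$ are fixed at site 0.
- Top-row task $(i,\Gamma)$ is fixed at $\lfloor i/3\rfloor\bmod\Gamma$.
- The bottom row has three segments of $\Gamma$ edges, one per variable of the clause. The $i$th interior task of a segment has candidates $\{0,i\}$ and is shared by all clauses containing that variable.
- Every other task has candidates at all sites.

Orient the grid edges from even to odd $i+y$ and give them volume $\Gamma$. This is consistent on shared tasks, since $\Gamma$ is even. Join the entrance to all even tasks, and all odd tasks to the exit, with volume 1. The portals lie at arbitrary fixed sites.

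Suppose that a valid assignment exists. For a clause, let $\phi(i)$ be 0 before its true segment, rise with slope 1 along that segment, and equal $\Gamma$ afterwards. Place task $(i,y)$ at
$$\operatorname{median}\{\phi(i)-y,\ \lfloor i/3\rfloor,\ \phi(i)+y\}\bmod\Gamma.$$
This respects all candidate sets and agrees on shared tasks. Grid neighbors are at distance at most 1, so the latency is at most $2\Gamma$.

Conversely, suppose that the latency is less than $\Gamma^2/4$. Then grid neighbors are at distance less than $\Gamma/4$. Give each traversal of a grid edge its shortest signed displacement on the ring. Around a unit square, the displacements sum to a multiple of $\Gamma$ of absolute value less than $\Gamma$, and hence to zero. The bottom row therefore has the same total displacement as the top row, namely $\Gamma$.

In a variable segment, the tasks with $\Gamma/4\le i\le3\Gamma/4$ either all choose 0 or all choose their own index, since a switch would span at least $\Gamma/4$. In the first case the segment stays in the arc $[-\Gamma/4,\Gamma/4]$ and has displacement 0. In the second case its first quarter, middle half, and last quarter contribute $\Gamma/4$, $\Gamma/2$, and $\Gamma/4$. Declare the variable true in the second case. Every clause then has exactly one true variable.

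The gap is $\Gamma/8$, and $S$ clauses give $n=O(S\Gamma^3)$. Taking $\Gamma=4S^b$ for a sufficiently large constant $b$ proves the second statement. □

## 6 Related Work

Sequential composition is a constrained path problem [1]. For the restricted shortest path problem, faster approximation algorithms were given by Ashvinkumar, Bernstein, and Karczmarz [12], and a near-linear-time one by Ashvinkumar [13]. These algorithms select a single path. In PSC, one selection must serve all paths of the workflow.

For nonsequential workflows, Klein, Ishikawa, and Honiden [14] give a network-aware heuristic. Approximation schemes are known for structured workflows without network costs [15] and for tree-like task graphs with communication [16]. With a single site and one budget, Problem 2 is the discrete time-cost tradeoff problem. For it, Skutella [17] meets the budget within $1+\epsilon$ and the deadline within $O(1/\epsilon)$. Theorem 2 retains this budget guarantee in every metric network, and Theorem 3 shows that the deadline factor must then grow.

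The closest model is the MinDelay problem of Vyavahare, Limaye, and Manjunath [2], which has site-dependent processing times, metric delays, and arbitrary volumes. They solve it on trees, approximate it on layered graphs, and give an inapproximability factor of $100/99$. Candidate sets can be encoded there by large processing times. Theorem 5 therefore raises this factor to a polynomial, while Theorems 1 and 3 determine the threshold for a single source and equal volumes.

Replication as a way to hide communication goes back to Papadimitriou and Yannakakis [18]. For $n$ jobs on $m$ related machines with a uniform delay, Maiti et al. [19] bound its benefit between $\Omega(\log n/\log\log n)$ and $O(\log^2n\log m)$. Davies et al. [20] use a Sherali–Adams relaxation for uniform delays, and Rajaraman, Stalfa, and Yang [21] treat additive job and machine delays. These scheduling models have no candidate sets, and their difficulty comes from limited machine capacity. They are incomparable with PSC.

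## 7 Conclusions

We have determined how well end-to-end latency can be approximated for acyclic workflows with metric latencies, equal volumes, and no contention. Unless NP has randomized quasi-polynomial-time algorithms, the best polynomial-time ratio is $2^{\Theta(\sqrt{\log n})}$. The same expression gives the worst-case benefit of replication. A fixed number of service budgets can also be met within $1+\epsilon$, at the cost of a factor $\sqrt{\log\log n}$ in the exponent. We do not know whether that factor is necessary.

The bounds are asymptotic, their constants are large, and we have not evaluated the algorithms experimentally. Prices on network links, and the case, condition, and loop structures of [1], are outside our model.
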